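# Weight-Free Consensus in Spatially-Coupled Network RNA Velocities: Spectral Gap Versus Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatially-coupled RNA velocity model places a gene regulatory network (GRN) in each cell of a tissue and lets the cells exchange spliced RNA. For identical cells on a connected undirected graph, we give conditions for exact consensus whose coupling thresholds involve neither the regulatory weights nor the transcription rates. If the activating edges form no cycle and activation cascades have bounded length, the threshold is of the order of the inverse spectral gap on every graph. For a fixed number of genes and any GRN satisfying the model's spectral condition for the existence of an equilibrium, a coupling of the order of the mixing time suffices, with a logarithmic saving. In this second class the spectral gap is not enough. On a family of 12-regular expanders with $n_c$ cells, a fixed number of genes with one arbitrarily weak self-activation raises the threshold to the exact order $\log n_c/\log\log n_c$.

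## 1 Introduction and Problem Formulation

RNA velocity describes gene expression through the kinetics of unspliced and spliced transcripts [4, 10]. Hou, Raginsky, Pandey and Milenkovic [9] added two networks to these kinetics: a GRN on $n_g$ genes, and a communication graph on $n_c$ cells. Let $u^g,s^g\in\mathbb R_+^{n_c}$ list the unspliced and spliced levels of gene $g$ across the cells. For identical cells, their model is

$$
\dot u^g=\alpha^gR_g-\beta^gu^g,\qquad \dot s^g=\beta^gu^g-\gamma^gs^g-cLs^g,\tag{1}
$$

$$
R_g=\frac{N_g}{D_g},\qquad N_g=\kappa+\sum_qW^+_{gq}s^q,\qquad D_g=\kappa+\sum_qW^-_{gq}s^q .
$$

Products, quotients and inequalities between vectors are taken entrywise. The transcription, splicing and degradation rates $\alpha^g,\beta^g,\gamma^g$ are positive, as are $\kappa$ and the coupling strength $c$. The activation and repression weights are nonnegative, with $W^+_{gq}W^-_{gq}=0$. The matrix $L$ is the Laplacian of a connected undirected graph with weights $A_{ij}\ge0$ and $n_c\ge2$ vertices. We call this graph the *tissue* and write $\lambda_2$ for its spectral gap.

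Let $\alpha,\beta,\gamma$ be the diagonal rate matrices. The condition used in [9] to guarantee an equilibrium of a single cell is the *spectral condition*

$$
\rho(\Lambda)<1,\qquad \Lambda:=\kappa^{-1}\gamma^{-1}\alpha W^+ .\tag{2}
$$

A trajectory *reaches consensus* if $u_i^g-u_j^g\to0$ and $s_i^g-s_j^g\to0$ for all $i,j,g$.

Theorem 3.3 of [9] bounds the disagreement between cells by a multiple of $1/(c\lambda_2)$. The multiple is a supremum over the unknown trajectory, and the bound does not give exact consensus. On this basis, [9] proposes expanders of degree 12 as tissues that remain coordinated at any size. In the Kuramoto model, sufficiently good expanders do synchronize [1].

The standard criteria for exact consensus compare $c\lambda_2$ with the Jacobian or the incremental gains of the reaction terms [2, 3, 6, 17]. The global stability conditions of [9] also rest on a Jacobian bound. In (1), these quantities grow without bound with $\alpha$ and $W^\pm/\kappa$, which are difficult to estimate. Sontag [19] obtains weight-free global stability for Michaelis–Menten networks from the fact that their total logarithmic gain is below one. That argument does not cover (1). Here the gain can approach two, and a single cell can oscillate with arbitrarily large fold changes.

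We ask how strong the coupling must be to force consensus *whatever the weights and transcription rates are*, subject to (2). It is not evident that any finite coupling can do so. We show that one can, and that the relevant graph parameter depends on whether the activating edges contain a cycle.

Section 2 treats GRNs without activation cycles. Section 3 treats all GRNs that satisfy (2). Preliminaries and all proofs are in the Supplementary Information (SI).

## 2 Consensus of GRNs Without Activation Cycles

The *activation graph* has an edge $q\to g$ whenever $W^+_{gq}>0$. A GRN has *cascade length at most $k$* if this graph has no cycles or self-loops, and each of its directed paths contains at most $k$ genes. In that case $\Lambda$ is nilpotent, so (2) holds for all rates. Repression is unrestricted, and so is every feedback loop that contains a repressing edge.

### 2.1 A Spectral Gap Criterion

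**Theorem 2.1.** *Suppose that the GRN has cascade length at most $k$, and let $\mu:=\max_g\gamma^g+k\max_g\beta^g$. If*

$$c\lambda_2\ge20k^2\mu,$$

*then every nonnegative trajectory of (1) reaches consensus exponentially fast.*

The condition does not involve $W^\pm$, $\alpha$, $\kappa$, the number of genes, or the size and degrees of the tissue. Only the speed of convergence may depend on these and on the initial state. For this class of GRNs, the theorem therefore confirms the expander proposal of [9]. The common trajectory need not settle: Lemma B.4 constructs sustained oscillations within the class.

The interventions of [9] rescale a column of $W^+$. Hence the criterion continues to hold under any constant dose that reaches all cells.

When the cells differ, exact consensus is generally impossible. Part of the proof still applies and gives an explicit bound on the disagreement. Here $\operatorname{Var}$ denotes the variance across cells.

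**Proposition 2.1.** *Allow arbitrary positive cell-dependent rates $\alpha_i^g,\beta_i^g,\gamma_i^g$, and take the maxima in $\mu$ over cells as well. If the cascade length is at most $k$, then for every $c>0$, every nonnegative trajectory and every gene,*

$$\limsup_{t\to\infty}\operatorname{Var}\big(\log s^g(t)\big)\le\frac{\mu}{c\lambda_2}.$$

### 2.2 Splicing-Induced Instability

The dependence on $\lambda_2$ in Theorem 2.1 cannot be improved on any tissue.

**Theorem 2.2.** *Fix a tissue and $c,\nu>0$ with $c\lambda_2\le\nu/4$. There is a five-gene GRN of cascade length three, with all $\beta^g,\gamma^g\le\nu$, such that an isolated cell has a globally asymptotically stable equilibrium, while Lebesgue-almost every trajectory of (1) fails to reach consensus.*

The construction uses two co-regulated genes whose splicing and degradation rates are interchanged. Their spliced levels become equal in an isolated cell. In a tissue they differ, because only spliced RNA moves. Immobile species are known to permit Turing instabilities with equal diffusivities [14], and unspliced RNA plays that role here.

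## 3 Consensus of GRNs With Activation Cycles

### 3.1 A Mixing Time Criterion

Let $t_{\rm mix}$ be the first time at which every entry of $e^{-tL}$ is at least $1/(2n_c)$. This is the separation mixing time, which agrees with the total variation mixing time up to absolute constants [12]. It satisfies

$$\log2\le\lambda_2t_{\rm mix}\le\log(2n_c).\tag{3}$$

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Suppose that $\rho(\Lambda)<1$ and that all $\beta^g,\gamma^g\le\nu$. If*

$$c\ \ge\ C\,n_g^5\,\nu\,\frac{t_{\rm mix}}{\log(2+\lambda_2t_{\rm mix})},$$

*then every nonnegative trajectory of (1) reaches consensus exponentially fast.*

The bound does not deteriorate as $\rho(\Lambda)\to1$. The main step is a Harnack inequality (Lemma B.3), which limits how quickly a tissue average can grow, uniformly in the weights.

### 3.2 Expander Tissues

By (3), on tissues with $\lambda_2\ge2$ and for fixed $n_g$, Theorem 3.1 asks for a coupling of order at most $\nu\log n_c/\log\log n_c$. This growth is unavoidable.

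**Theorem 3.2.** *There are absolute constants $n_0\ge5$ and $c_0>0$, and an infinite family of 12-regular graphs with $\lambda_2\ge2$, such that the following holds. Take any graph in the family, any $\nu>0$, any $\varrho\in(0,1)$, and any*

$$0<c\le c_0\,\nu\,\frac{\log n_c}{\log\log n_c}.$$

1. *Some GRN with at most $n_0$ genes, all $\beta^g,\gamma^g\le\nu$ and $\rho(\Lambda)=\varrho$ has a trajectory that does not reach consensus. Its only activation cycle is one self-loop.*
2. *Some GRN without activation cycles, with all $\beta^g,\gamma^g\le\nu$, has a nonuniform equilibrium.*

The GRNs depend on the graph and on the other parameters. Part 2 shows that the threshold in Theorem 2.1 must depend on $k$. Part 1 shows a discontinuity at $\rho(\Lambda)=0$. Once $c/\nu$ exceeds an absolute constant, deleting the self-loop restores consensus by Theorem 2.1, however small $\varrho$ is.

The mechanism is a form of local self-activation [8]. An activator suppresses its own repressor near one cell. A self-loop obeying (2) cannot maintain the activator's level. While that level decays, however, the loop slows the decay most where repression is weakest, and so it concentrates the spatial profile. A spatially uniform clock replenishes the activator between these phases.

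To summarize, fix a tissue and a class of GRNs with all $\beta^g,\gamma^g\le\nu$. Let $c^*$ be the infimum of the values above which every trajectory of every GRN in the class reaches consensus.

**Corollary 3.1.**

1. *For GRNs of cascade length at most $k$, where $k\ge3$, every tissue satisfies*
$$\frac{\nu}{4\lambda_2}\le c^*\le\frac{40k^3\nu}{\lambda_2}.$$
2. *For GRNs with $\rho(\Lambda)<1$ and at most $n_g$ genes, where $n_g\ge n_0$ is fixed, $c^*=\Theta(\nu n_c^{2/3})$ on three-dimensional cubic tori. On the expanders of Theorem 3.2, $c^*=\Theta(\nu\log n_c/\log\log n_c)$, which is the largest possible order among tissues with $\lambda_2\ge2$.*

The corollary follows from the four theorems, from (3), and from the fact that $t_{\rm mix}$ and $1/\lambda_2$ both have order $n_c^{2/3}$ on these tori [12].

## 4 Conclusion

For identical cells satisfying the spectral condition, consensus can be certified from the splicing and degradation rates, the tissue, and the number of genes or the cascade length. Without activation cycles, the spectral gap determines the threshold for each fixed cascade length $k\ge3$. With one self-loop, it no longer does.

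We have not optimized the powers of $k$ and $n_g$. The trajectory in Theorem 3.2 starts from a radially symmetric state on a particular family of expanders. We do not know whether it attracts an open set, or whether the same lower bound holds on Ramanujan graphs.

---

# Supplementary Information

## A Preliminaries

For $x\in\mathbb R^{n_c}$, write $\bar x$ for the average over cells, $\langle x,y\rangle=\overline{xy}$, and $\|x\|_p=(\overline{|x|^p})^{1/p}$. Then

$$\langle x,Ly\rangle=\frac1{n_c}\sum_{i<j}A_{ij}(x_i-x_j)(y_i-y_j),\qquad\langle x,Lx\rangle\ge\lambda_2\operatorname{Var}x .$$

The matrices $P_t=e^{-tL}$ are doubly stochastic. Let $\Pi$ be the averaging matrix. We have $P_{t_{\rm mix}}=\frac12\Pi+\frac12Q$ with $Q$ doubly stochastic. This gives the left side of (3), and taking powers gives

$$P_t\ge(1-2^{-j})\Pi\quad\text{entrywise for }t\ge jt_{\rm mix}.\tag{4}$$

The right side of (3) follows from $|P_t(i,j)-1/n_c|\le e^{-\lambda_2t}$.

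**Lemma A.1.** *Under (2), every nonnegative trajectory is bounded, and it is bounded away from zero for $t\ge1$.*

*Proof.* Let $s^\circ=(I-\Lambda)^{-1}\gamma^{-1}\alpha\mathbf 1>0$ and $u^\circ=\beta^{-1}\gamma s^\circ$. This is the equilibrium obtained by removing all repression. Since $D_g\ge\kappa$, the box $0\le(u_i,s_i)\le a(u^\circ,s^\circ)$, imposed in every cell $i$, is forward invariant for each $a\ge1$. On such a box $R_g$ has a positive lower bound, which passes to $u^g$ and then to $s^g$. ∎

For $x>0$, let $\operatorname{cv}(x)=\|x/\bar x-1\|_2$. Note that $\operatorname{cv}(x+y)\le\max\{\operatorname{cv}(x),\operatorname{cv}(y)\}$. Put $p_g=\alpha^g\bar R_g/\bar u^g$ and $r_g=\beta^g\bar u^g/\bar s^g$. Differentiating $u^g/\bar u^g$ and $s^g/\bar s^g$ gives, for the upper Dini derivatives,

$$
\begin{aligned}
D^+\operatorname{cv}(u^g)&\le p_g\big(\operatorname{cv}(R_g)-\operatorname{cv}(u^g)\big),\\
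D^+\operatorname{cv}(s^g)&\le r_g\big(\operatorname{cv}(u^g)-\operatorname{cv}(s^g)\big)-c\lambda_2\operatorname{cv}(s^g).
\end{aligned}\tag{5}
$$

**Lemma A.2.** *Assume (2). Suppose that a trajectory satisfies $s^g\ge\bar s^g/H$ and $r_g\le r$ for all $g$ and all large $t$. If $c\lambda_2\ge4H^2r$, then it reaches consensus exponentially fast.*

*Proof.* Let $v=\max_g\operatorname{cv}(s^g)$, $N=N_g/\bar N_g$ and $D=D_g/\bar D_g$. Then $N,D\ge1/H$ and $\|N-D\|_2\le2v$. Hence $\|N/D-1\|_2\le2Hv$, while Jensen's inequality gives $\overline{N/D}\ge1/H$. It follows that $\operatorname{cv}(R_g)\le2H^2v$.

Let $V=\max\{\max_g\operatorname{cv}(u^g),\,4H^2v\}$. By (5), a term $\operatorname{cv}(u^g)$ that attains this maximum has Dini derivative at most $-p_gV/2$. A term $4H^2\operatorname{cv}(s^g)$ that attains it has Dini derivative at most $((4H^2-1)r-c\lambda_2)V\le-rV$. By Lemma A.1, $p_g$ is bounded away from zero and the averages are bounded. So $V$ and all differences between cells decay exponentially. ∎

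## B Omitted Proofs

### B.1 Proofs of Theorem 2.1 and Proposition 2.1

Call a solution *complete* if it is defined for all $t\in\mathbb R$ and stays in a compact subset of the open orthant. By Lemma A.1, every $\omega$-limit set is a union of complete solutions.

The first step bounds the RNA velocity relative to the spliced level. This yields an elliptic inequality at each instant.

**Lemma B.1.** *If the cascade length is at most $k$, then every complete solution satisfies $(\mu+cL)s^g\ge\beta^gu^g$. In particular, $(\mu+cL)D_g\ge0$ and $r_g\le\mu$.*

*Proof.* On a complete solution,

$$u^g(t)=\alpha^g\!\int_0^\infty\! e^{-\beta^gh}R_g(t-h)\,dh,\qquad s^g(t)=\beta^g\!\int_0^\infty\! e^{-\gamma^gh}P_{ch}u^g(t-h)\,dh.\tag{6}$$

Both maps are positive and commute with time differentiation. They therefore preserve inequalities of the form $\dot x\le ax$ or $\dot x\ge ax$.

Let $\beta_*=\max_g\beta^g$. From $\dot u^g\ge-\beta_*u^g$ we get $\dot s^g\ge-\beta_*s^g$, and hence $\dot D_g\ge-\beta_*D_g$.

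Define the *level* $\ell\le k$ of gene $g$ as the number of genes on a longest activation path ending at $g$. We show by induction on $\ell$ that $\dot s^g\le\ell\beta_*s^g$. The activators of $g$ have lower level, so $\dot N_g\le(\ell-1)\beta_*N_g$. Thus $\dot R_g\le\ell\beta_*R_g$, and (6) completes the induction. Substituting $\dot s^g\le k\beta_*s^g$ into (1) proves the lemma. ∎

For $x>0$ and $p\in[1,\infty]$, define

$$J_p(x)=\log\|x\|_p-\overline{\log x}.$$

The next lemma uses the logarithmic and truncation estimates of elliptic regularity theory [15]. The inequality behind part (a) also appears in [16].

**Lemma B.2.** *Let $K=c\lambda_2/\mu$. Suppose that $D>0$ and $(\mu+cL)D\ge0$, and put $\sigma^2=\operatorname{Var}(\log D)$.*

*(a) We have $\sigma^2\le1/K$.*

*(b) If $K\ge20k^2$, then $J_{2k}(1/D)\le9k\sigma^2$.*

*(c) If $K\ge20k^2$ and $\operatorname{cv}(D)^2\le1/8$, then $\sigma\le3\operatorname{cv}(D)$.*

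*Proof.* (a) Since $x+1/x-2\ge(\log x)^2$,

$$c\lambda_2\sigma^2\le c\langle\log D,L\log D\rangle\le-c\langle1/D,LD\rangle\le\mu .$$

For the other parts, let $w$ be a positive multiple of $D^{-p}$, with $0<p\le k$. By convexity, $cLw\le-p(w/D)\,cLD\le k\mu w$. Suppose that $w>h>0$ on a fraction $\pi\le1/2$ of the cells, and let $\phi=(w-h)_+$. Then $\bar\phi\le\sqrt\pi\|\phi\|_2$, so $\operatorname{Var}\phi\ge\|\phi\|_2^2/2$. Therefore

$$\tfrac12c\lambda_2\|\phi\|_2^2\le c\langle\phi,L\phi\rangle\le c\langle\phi,Lw\rangle\le k\mu\big(\|\phi\|_2^2+h\sqrt\pi\|\phi\|_2\big).$$

As $c\lambda_2\ge20k\mu$, we obtain

$$\|(w-h)_+\|_2\le h\sqrt\pi/9.\tag{7}$$

(b) Let $\xi=\overline{\log D}-\log D$, $w=e^{k\xi}$ and $h=e$. Chebyshev's inequality and (a) give $\pi\le k^2\sigma^2\le1/20$. By (7), the cells with $w>e$ contribute at most $(10e/9)^2\pi\le10k^2\sigma^2$ to $\overline{w^2}$.

On the other cells $x=2k\xi\le2$, so $e^x\le1+x+2x^2$. This quadratic is positive everywhere, and $\bar\xi=0$. These cells therefore contribute at most $1+8k^2\sigma^2$. Thus $J_{2k}(1/D)=\frac1{2k}\log\overline{w^2}\le9k\sigma^2$.

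(c) Let $w=\bar D/D$ and $h=2$, so that $\pi\le4\operatorname{cv}(D)^2\le1/2$. In every cell, $|\log w|\le2|1/w-1|+\frac12(w-2)_+$. By (7), $\sigma\le\|\log w\|_2\le(2+\frac29)\operatorname{cv}(D)$. ∎

*Proof of Theorem 2.1.* Fix a complete solution and let $\sigma_*^2=\sup_{t,g}\operatorname{Var}(\log D_g(t))$. By Lemmas B.1 and B.2(a), $\sigma_*^2\le1/K$.

For $a\ge0$, the set $\{x>0:J_p(x)\le a\}$ is a convex cone containing the constants, because norms are convex and the geometric mean is concave. It is preserved by $P_t$, by Jensen's inequality. Hence it is preserved by both maps in (6). In addition, $J_p$ is nondecreasing in $p$, and Hölder's inequality gives

$$J_p(xy)\le J_{p'}(x)+J_{p''}(y)\quad\text{when }1/p=1/p'+1/p''.$$

We claim that a gene $g$ of level $\ell$ satisfies, at all times,

$$J_{2k/\ell}(x)\le9k\ell\sigma_*^2\qquad\text{for }x=R_g,\ u^g,\ s^g.$$

Indeed, induction gives $J_{2k/(\ell-1)}(N_g)\le9k(\ell-1)\sigma_*^2$, where $N_g$ is constant if $\ell=1$. Hölder's inequality and Lemma B.2(b) give the claim for $R_g$. Equation (6) then gives it for $u^g$ and $s^g$.

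In particular, $2J_2(u^g)\le18k^2\sigma_*^2<1$, so

$$\operatorname{cv}(u^g)^2\le e^{2J_2(u^g)}-1\le36k^2\sigma_*^2.$$

By (5) and $r_g\le\mu$, we have $D^+\operatorname{cv}(s^g)\le6k\mu\sigma_*-c\lambda_2\operatorname{cv}(s^g)$. Since $\operatorname{cv}(s^g)$ is bounded on $\mathbb R$, it is at most $6k\sigma_*/K$ at all times. The same bound holds for $\operatorname{cv}(D_g)$, and its square is at most $36k^2/K^3<1/8$. Lemma B.2(c) now yields

$$\sigma_*\le\frac{18k}{K}\sigma_*\le0.9\,\sigma_* .$$

So $\sigma_*=0$, and every complete solution is spatially uniform.

An arbitrary trajectory approaches its $\omega$-limit set, on which $s^g=\bar s^g$ and $r_g\le\mu$. Lemma A.2 applies with $H^2=2$ and $r=2\mu$ and gives exponential convergence. ∎

*Proof of Proposition 2.1.* Trajectories are bounded, by induction on the level and the bound $R_g\le N_g/\kappa$. They are then eventually bounded away from zero, as in Lemma A.1. With cell-dependent rates, the kernels in (6) become matrix exponentials that are still nonnegative and time-invariant. So the proof of Lemma B.1 gives $(\mu+cL)s^g\ge0$ on the $\omega$-limit set. Apply Lemma B.2(a) to $s^g$. ∎

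### B.2 Proof of Theorem 2.2

Rescale time so that $\nu=1$. For $w>0$ and $0<\varepsilon<1$, take $\kappa=1$ and

$$R_1=R_2=\frac1{1+ws^5},\quad R_3=\frac{1+ws^1}{1+ws^2},\quad R_4=\frac{1+ws^2}{1+ws^1},\quad R_5=\frac{1+ws^4}{1+ws^3}.$$

Let $(\beta^1,\gamma^1)=(\varepsilon,1)$ and $(\beta^2,\gamma^2)=(1,\varepsilon)$, with $\alpha^g=(1+w)\gamma^g$ for $g=1,2$. All other rates equal one. There is a uniform equilibrium at which every $s^g=1$.

In an isolated cell, $(\partial_t+1)(\partial_t+\varepsilon)(s^1-s^2)=0$. Hence $R_3,R_4\to1$. It follows in turn that $s^3,s^4\to1$, that $s^5\to1$, and that $s^1,s^2\to1$. The unspliced levels converge as well, so the equilibrium is globally attracting.

Linearize (1) along an eigenvector of $cL$ with eigenvalue $z$, and put

$$T_g(p)=\frac{\beta^g\gamma^g}{(p+\beta^g)(p+\gamma^g+z)}.$$

Eliminating genes 1–4 shows that $p$ with $\operatorname{Re}p\ge0$ is an eigenvalue exactly when

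$$F(p):=2\Big(\frac w{1+w}\Big)^3T_3(p)^2\big(T_1(p)-T_2(p)\big)=1.$$

For $z=0$ we have $F\equiv0$. The isolated cell is thus locally, and hence globally, asymptotically stable.

For $z=c\lambda_2\in(0,1/4]$, we have $F(0)\to2/(1+z)^3\ge128/125$ as $w\to\infty$ and $\varepsilon\to0$. Fix $w,\varepsilon$ with $F(0)>1$. Since $F(p)\to0$ as $p\to+\infty$, the equilibrium of the tissue has a positive eigenvalue.

If a trajectory reaches consensus, its $\omega$-limit set is a compact invariant set of the isolated cell. That set must be the equilibrium. By the center-stable manifold theorem [18], the initial states that converge to an equilibrium with a positive eigenvalue form a null set. ∎

### B.3 Proof of Theorem 3.1

Rescale time so that $\nu=1$. Let $m=2n_g+1$ and

$$x(t)=(1,\bar u^1,\dots,\bar u^{n_g},\bar s^1,\dots,\bar s^{n_g})\in\mathbb R^m.$$

**Lemma B.3 (Harnack inequality).** *Assume (2), and let $\tau>0$ satisfy $P_{c\tau}\ge(1-1/m)\Pi$. Then, for $t\ge1+m^2\tau$,*

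$$x(t)\le\Theta\,x(t-\tau),\qquad\Theta:=e^2m\,e^{2m^2\tau}.$$

*Proof.* Write $\theta=1-1/m$, $s^0\equiv1$ and $W^+_{g0}=\kappa$. Averaging (1) gives

$$\dot x=(M(t)-E)x,$$

where $E$ is diagonal with entries in $[0,1]$. The matrix $M(t)$ is nonnegative and has zero diagonal. Its entry from $\bar u^g$ to $\bar s^g$ is $\beta^g$. Its entry from $\bar s^q$ to $\bar u^g$ is $\alpha^gW^+_{gq}\,\overline{s^q/D_g}\,/\bar s^q$, for $0\le q\le n_g$. All other entries vanish.

*Step 1: moving a flux backward in time.* If $y$ is one of the $s^q$ or $D_g$, and $h\ge\tau$, then

$$y(t)\ge e^{-h}P_{ch}y(t-h)\ge\theta e^{-h}\bar y(t-h).\tag{8}$$

Together with Jensen's inequality, this gives

$$\frac{\overline{s^q/D_g}(t)}{\bar s^q(t)}\le\frac{e^h}{\theta\bar D_g(t-h)},\qquad\overline{s^q/D_g}(t-h)\ge\frac{\theta e^{-\tau}\bar s^q(t-h-\tau)}{\bar D_g(t-h)}.$$

For the constant entries of $M$, we use instead that $e^tx(t)$ is nondecreasing. Altogether,

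$$M(t)x(t-h-\tau)\le\theta^{-2}e^{h+\tau}M(t-h)x(t-h)\qquad(h\ge\tau).\tag{9}$$

*Step 2: erasing loops.* Define $Y_0=I$ and $Y_r(t,t')=I+\int_{t'}^tM(\sigma)Y_{r-1}(\sigma,t')\,d\sigma$. We claim that

$$e^{-(t-t')}Y_{m-1}(t,t')x(t')\le x(t)\le Y_{m-1}(t,t')x(t').\tag{10}$$

The left inequality follows from $E\le I$ by truncating the iterated-integral expansion of the solution. The right one is a form of loop erasure [11].

Let $x^\circ=(1,u^\circ,s^\circ)$, as in Lemma A.1. Since $D_g\ge\kappa$, we have $(M(t)-E)x^\circ\le0$. The transition matrix $\Phi^S$ of any principal subsystem, with index set $S$, therefore satisfies $\Phi^Sx^\circ_S\le x^\circ_S$. As $\Phi^S$ is nonnegative, its diagonal entries are at most one.

Let $x^S$ solve this subsystem from the restriction of $x(t')$, and extend it by zero. Fix $a\in S$ and put $S'=S\setminus\{a\}$. The difference $x^S-x^{S'}$ solves the subsystem on $S$ with initial value $x_a(t')$ and forcing $(Mx^{S'})_a$, both in coordinate $a$ alone. Hence

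$$x^S_a(t)\le x_a(t')+\int_{t'}^t(Mx^{S'})_a(\sigma)\,d\sigma.$$

Induction on $|S|$ gives $x^S(t)\le Y_{|S|-1}(t,t')x(t')$, which proves (10).

*Step 3: finding an idle interval.* Let $t_j=t-(m-j)m\tau$ for $0\le j\le m$. Each term of $Y_{m-1}(t,t_0)$ is an integral over at most $m-1$ ordered times. At least one of the $m$ intervals $[t_j,t_{j+1})$ contains none of these times. Therefore

$$Y_{m-1}(t,t_0)\le\sum_{j<m}Y_{m-1}(t,t_{j+1})\,Y_{m-1}(t_j,t_0).$$

Using both sides of (10), we get

$$x(t)\le\sum_{j<m}e^{t_j-t_0}\,Y_{m-1}(t,t_{j+1})x(t_j).\tag{11}$$

*Step 4: shifting the later fluxes into that interval.* Put $\Xi=\theta^{-2}e^{m\tau}$. We show that, for $0\le r\le m-1$ and $t'\ge t_{j+1}$,

$$Y_r(t',t_{j+1})x(t_j)\le\Xi^re^{t'-t_j}\,x\big(t'-(m-r)\tau\big).\tag{12}$$

The case $r=0$ holds because $e^tx(t)$ is nondecreasing. For $r\ge1$, let $h=(m-r)\tau$ and $Z(\sigma)=e^{\sigma-t_j}x(\sigma-h)$. By the induction hypothesis and (9), the left side of (12) is at most

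$$x(t_j)+\Xi^r\int_{t_{j+1}}^{t'}e^{\sigma-t_j}M(\sigma-h)x(\sigma-h)\,d\sigma.$$

The integrand is at most $\dot Z(\sigma)$, and $x(t_j)\le Z(t_{j+1})$. So this expression is at most $\Xi^rZ(t')$, which is (12).

Taking $r=m-1$ and using (11) gives $x(t)\le me^{m^2\tau}\Xi^{m-1}x(t-\tau)$. The lemma follows because $\theta^{-(m-1)}\le e$. ∎

*Proof of Theorem 3.1.* Let $X=\lambda_2t_{\rm mix}$ and $\tau=\log(2+X)/(7m^2)$. For large $C$, the hypothesis gives $c\tau\ge\lceil\log_2m\rceil t_{\rm mix}$. By (4), Lemma B.3 applies.

By (8) and the lemma, $s^g\ge\bar s^g/H$ for large $t$, with $H=\frac32\Theta e^\tau$. The averaged equations give $\bar s^g(t+\tau)\ge\tau e^{-\tau}\beta^g\bar u^g(t)$, so $r_g\le r:=\Theta e^\tau/\tau$. Hence

$$4H^2r\le\frac{9e^6m^3e^{7m^2\tau}}{\tau}=63e^6m^5\frac{2+X}{\log(2+X)}.$$

By (3), $2+X\le4X$. For large $C$ the right side is therefore at most $c\lambda_2$, and Lemma A.2 applies. ∎

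### B.4 Proof of Theorem 3.2

In the variable $f=\beta u/\gamma$, each gene obeys

$$\dot f=\beta(\mathcal R-f),\qquad\dot s=\gamma(f-s)-cLs,$$

where we call $\mathcal R=\alpha R/\gamma$ its *input*. Any expression

$$\mathcal R=\frac{a_0+\sum_q a_qs^q}{b_0+\sum_q b_qs^q},\qquad a_0,b_0>0,\quad a_q,b_q\ge0,\quad a_qb_q=0\ \ (q\ge1),$$

can serve as an input. The corresponding row of $\Lambda$ has entries $a_q/b_0$.

#### The clock

**Lemma B.4.** *There is an absolute constant $n_1$ such that the following holds for all $T>1$ and $\delta>0$. Some GRN with at most $n_1$ genes and no activation cycle has a single-cell trajectory, a spliced level $z(t)$, and times $0=t_0<t_1<\cdots$ satisfying*

$$T\le t_{j+1}-t_j\le3T,\qquad\int_{t_j}^{t_j+1}z\,dt\ge1,\qquad z\le\delta\ \text{ on }[t_j+1,t_{j+1}].$$

*Proof.* Let $\omega=\pi/T$ and $\varsigma>0$. In the coordinate $\zeta=(X-1-\varsigma)+i(Y-2)$, consider the planar system $\dot\zeta=(i\omega+1-|\zeta|^2)\zeta$. Its attracting cycle lies in the open quadrant. Along it, with a suitable phase, $X(t)=1+\varsigma-\cos\omega(t-\frac12)$.

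Put $z=\frac\delta2(1-\cos\frac\omega2)/X$. Then $z\le\delta/2$ on $[1,2T]$, and $\int_0^1z\ge2$ if $\varsigma$ is small. Fix such a $\varsigma$, and a compact annulus around the cycle inside the open quadrant.

Under a sufficiently small bounded perturbation of the vector field, a solution that starts on the cycle keeps its radius near $1$ and its angular speed near $\omega$ forever. Let $t_j$ be its successive returns to the initial angle. The three required properties then hold, even if $z$ is computed with a small error. It remains to realize such a perturbation by a GRN.

Write the $X$-component of the field as $F^+-F^-$, where $F^\pm$ are polynomials in $X,Y$ of degree at most three with nonnegative coefficients. Set

$$\Phi_X=X\,\frac{BX+F^+}{BX+F^-}.$$

As $B\to\infty$, $B(\Phi_X-X)\to F^+-F^-$ uniformly on the annulus. Define $\Phi_Y$ in the same way and fix a large $B$.

By taking $a_0$ or $b_0$ small, an input approximates a nonnegative linear combination, a reciprocal or a quotient, uniformly on compact sets of positive values. Products are obtained as $P/(1/Q)$. Hence a feedforward circuit with an absolutely bounded number of genes approximates $\Phi_X$, $\Phi_Y$ and $z$ to any accuracy. We begin the circuit with $1/X$ and $1/Y$, so that $X$ and $Y$ act only as repressors. We close the loop with two genes $X,Y$ of splicing rate $B$, activated by the genes that compute $\Phi_X,\Phi_Y$. No activation cycle is created.

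Give all other splicing and degradation rates a large value $\Gamma$, and start the fast variables at their quasi-steady values. A filter $\dot y=\Gamma(\phi+e-y)$ with $y(0)=\phi(0)$ satisfies $|y-\phi|\le\sup|e|+\sup|\dot\phi|/\Gamma$. By induction along the circuit, all tracking errors are $O(1/\Gamma)$ as long as the slow pair $(f^X,f^Y)$ stays in the annulus and the errors are at most one. For large $\Gamma$, the slow pair thus follows the planar field with an arbitrarily small error, and both conditions persist for all time. ∎

#### The tissue

We attach an expander to the leaves of a tree, a device also used in [13]. Take a tree of depth $4\ell$ whose root has 12 children and whose other internal vertices have 11. Join its leaves by an 11-regular graph with spectral gap at least $4.5$. Such graphs exist for large $\ell$ by Friedman's theorem [7]: the second adjacency eigenvalue of a random 11-regular graph is at most $2\sqrt{10}+0.1$ with probability tending to one.

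The resulting graph is 12-regular, and at least $10/11$ of its vertices are leaves. Let $x$ have zero mean on the leaves, and let $|\cdot|$ be the Euclidean norm. A tree of maximum degree 12 has adjacency norm at most $2\sqrt{11}$. Keeping only the fraction $0.4$ of the tree's quadratic form, we find

$$x^\top Lx\ge0.4\big[(12-2\sqrt{11})|x|^2-11|x|^2_{\rm leaves}\big]+4.5|x|^2_{\rm leaves}\ge2|x|^2.$$

This holds on a hyperplane, so $\lambda_2\ge2$.

Choose the time unit so that $\min\{c,\nu\}=1$. Then $c\ge1$, and it suffices to use splicing and degradation rates at most one. Let $\Delta=1+12c$. Since $\log n_c$ has order $\ell$, a small $c_0$ and a large $\ell$ ensure that

$$\ell\ge\Delta\log(24\Delta^2).\tag{13}$$

Put

$$p=\frac{10c}{1+10c},\qquad q=\frac{12c}{\Delta},\qquad\eta=q^{3\ell},\qquad G=(I+cL)^{-1}.$$

Then $q^2\le p\le q$, and (13) gives $q^\ell\le1/(24\Delta^2)$. The matrix $G$ is symmetric, stochastic and entrywise positive, with $G_{ii}\ge1/\Delta$.

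A vector is *radial* if it depends only on the distance $r$ from the root. Both $L$ and $G$ preserve radial vectors. If $x=Gf$ with $f\ge0$ radial, then

$$x(r)\ge p\,x(r+1)\qquad(0\le r<4\ell).\tag{14}$$

Indeed, $\Delta x(0)\ge12c\,x(1)$. For $r\ge1$ we have $\Delta x(r)\ge c\,x(r-1)+11c\,x(r+1)$. Inserting $x(r-1)\ge p\,x(r)$ and $c(1-p)\le0.1$ gives (14) by induction.

#### A self-reproducing profile

Let $\mathcal B$ be the compact convex set of radial vectors $y$ such that

$$0\le y\le1,\qquad y(r)\le\eta\ \text{ for }r\le3\ell,\qquad y(4\ell)\ge\tfrac14.$$

Define $Q_y=\operatorname{diag}(\eta+Gy)^{-1}G$ and $\Psi(f)=\bar f/(\bar f+Gf)$.

**Lemma B.5.** *Let $y\in\mathcal B$ and $d=Gy$. Then $d(0)\le2\eta$ and $d(4\ell)\ge1/(4\Delta)$. The Perron eigenvector $f$ of $Q_y$ satisfies $\Psi(f)\le\eta/8$ for $r\le3\ell$, and $\Psi(f)\ge10/21$ on the leaves.*

*Proof.* The radial function $\psi(r)=\eta+q^{3\ell-r}$ satisfies $(I+cL)\psi\ge\eta\ge y$ for $r<3\ell$, and $\psi(3\ell)\ge1\ge d$. The maximum principle gives $d(0)\le\psi(0)=2\eta$. The bound on $G_{ii}$ gives $d(4\ell)\ge1/(4\Delta)$. By (14), $d(r)\ge p^\ell/(4\Delta)$ for $r\ge3\ell$.

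The Perron eigenvalue $\lambda$ is at least the diagonal entry of $Q_y$ at the root, so $\lambda\ge1/(3\eta\Delta)$. For $r>3\ell$, it follows that

$$\lambda\,(\eta+d(r))\ge\frac{q^{-\ell}}{12\Delta^2}\ge2.$$

The eigenvector $f$ is radial, being the limiting direction of $Q_y^j\mathbf 1$. With $a=Gf$, the last inequality shows that $f\le a/2$ for $r>3\ell$. Sum the identity $a-f=-cLa$ over these cells. Only the edges between depths $3\ell$ and $3\ell+1$ contribute on the right, so

$$a(3\ell)\ge\frac{11^{\ell-1}}{2c}\,a(4\ell).$$

Let $\chi$ be the indicator of the leaves. By (14), $G\chi\ge p^{4\ell}/\Delta$ everywhere. Hence

$$a(4\ell)\ge\langle\chi,a\rangle=\langle G\chi,f\rangle\ge p^{4\ell}\bar f/\Delta.$$

Applying (14) once more, we obtain for $r\le3\ell$

$$\frac{\Psi(f)(r)}\eta\le\frac{\bar f}{\eta\,a(r)}\le22c\Delta\,(11p^7q^3)^{-\ell}\le2\Delta^24^{-\ell}\le\frac18.$$

Here we used $c\ge1$, which gives $11p^7q^3>4$, and (13). Finally, $a(4\ell)\le\frac{11}{10}\bar a=\frac{11}{10}\bar f$, which gives the bound on the leaves. ∎

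Birkhoff's theorem [5] states that a positive matrix maps the positive cone to a set of finite Hilbert diameter, and contracts Hilbert's metric by a factor below one that depends only on this diameter. Both bounds are uniform over compact families of positive matrices. Hence there is a $T_0$ such that, for all $y\in\mathcal B$ and all radial $f>0$,

$$\Psi\big(e^{T_0\varrho\eta Q_y}f\big)\le\eta/6\ \text{ for }r\le3\ell,\qquad\Psi\big(e^{T_0\varrho\eta Q_y}f\big)\ge0.45\ \text{ on the leaves}.\tag{15}$$

#### Proof of part 1

We choose parameters in the following order: small $\theta,\gamma_b>0$ with $\theta(1+T_0)\le\eta/4$; then $T$ with $e^{-\theta(T-1-T_0)}\le\frac12$; then a small $\delta$; and finally a small $\varepsilon$.

Take the clock of Lemma B.4 for $T,\delta$, and multiply all its rates by $\varepsilon$. Start it identically in every cell, so that it remains uniform. Add four genes, named after their spliced levels.

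| Gene | Input | $\beta$ | $\gamma$ |
|---|---|---|---|
| $a$ | $(\delta+z+\varrho\eta a)/(\eta+d)$ | $\varepsilon$ | $1$ |
| $b$, $b'$ | same as for $a$ | $\varepsilon$ | $\gamma_b$ |
| $d$ | $(\delta+b)/(\delta+b'+a)$ | $\varepsilon\theta$ | $1$ |

There are at most $n_0=n_1+4$ genes, and all splicing and degradation rates are at most one. The only activation cycle is $a\to a$, so $\rho(\Lambda)=\varrho\eta/\eta=\varrho$.

Start the genes $a,b,b'$ with $f=s=1$. They then share one variable $f$, and $b=b'$, for all time. Denote the $f$-variable of gene $d$ by $y$, and start with $y=\chi$ and $d=G\chi$. The solution is radial. In the time scale of the original clock it satisfies

$$\dot f=\frac{\delta+z+\varrho\eta a}{\eta+d}-f,\qquad\dot y=\theta(\psi-y),\qquad\psi:=\frac{\delta+b}{\delta+b+a},$$

$$\varepsilon\dot a=f-(I+cL)a,\qquad\varepsilon\dot b=\gamma_b(f-b)-cLb,\qquad\varepsilon\dot d=y-(I+cL)d.$$

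We have $0\le y,d\le1$. Since $\varrho<1$ and $z$ is bounded, $f,a,b$ are bounded independently of $\varepsilon$. So are $\dot f$ and $\dot y$. With $G_b=(I+cL/\gamma_b)^{-1}$, the three stable linear equations give, uniformly in time,

$$a=Gf+O(\varepsilon),\qquad b=G_bf+O(\varepsilon),\qquad d=Gy+O(\varepsilon).$$

*Claim.* If $t\in[t_j+1+T_0,\,t_{j+1}]$ and $y(t)\in\mathcal B$, then $\psi(t)\le\eta/4$ for $r\le3\ell$, and $\psi(t)\ge0.4$ on the leaves.

To prove the claim, work on $[t-T_0,t]$. There $z\le\delta$ and $|y-y(t)|\le\theta T_0$. Since $\eta+d\le2$, the preceding pulse ensures that $f\ge\frac12e^{-3T}$ in every cell. Thus $\dot f+f$ equals $\varrho\eta Q_{y(t)}f$ up to an entrywise relative error

$$O\big(\theta T_0/\eta\big)+O\big(\delta e^{3T}/(\varrho\eta)\big)+O(\varepsilon).$$

The first two implied constants are absolute, so our order of choices makes this error as small as we wish.

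By comparison for positive linear systems and compactness of $\mathcal B$, the vector $f(t)$ then equals $e^{-T_0}e^{T_0\varrho\eta Q_{y(t)}}f(t-T_0)$ up to an arbitrarily small relative error. Also, $G_b\to\Pi$ entrywise as $\gamma_b\to0$. So $\psi(t)$ equals $\Psi(f(t))$ up to an arbitrarily small relative error. As $\Psi$ is invariant under scaling, the claim follows from (15).

Now suppose that $y(t_j)\le\eta/2$ for $r\le3\ell$ and $y(t_j)\ge1/3$ on the leaves, as is true for $j=0$. Since $|\dot y|\le\theta$, the weaker bounds $3\eta/4$ and $0.3$ hold until time $t_j+1+T_0$. By the claim, they persist until $t_{j+1}$. By the choice of $T$, at time $t_{j+1}$ we have

$$y\le\tfrac\eta4+\tfrac12\cdot\tfrac\eta2=\tfrac\eta2\ \text{ for }r\le3\ell,\qquad y\ge0.4-\tfrac12\cdot0.1>\tfrac13\ \text{ on the leaves}.$$

By induction, $y(t)\in\mathcal B$ for all $t\ge0$. Lemma B.5 gives

$$d(4\ell)-d(0)\ge\frac1{4\Delta}-2\eta-O(\varepsilon)\ge\frac1{8\Delta}$$

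at all times. The trajectory does not reach consensus.

#### Proof of part 2

Remove the clock and replace $a$ by a cascade $a_1,\dots,a_J$ with degradation rates one. Its inputs are $1/(\eta+d)$ for $a_1$ and $(\delta+a_{j-1})/(\eta+d)$ for $a_j$, $j\ge2$. Give $b,b'$ the input of $a_J$, and use $a_J$ in place of $a$ in the input of $d$. This GRN has no activation cycle.

Given $y\in\mathcal B$, set $d=Gy$ and solve the equilibrium equations of the other genes in order. Let $\psi(y)$ be the resulting input of $d$. As $\delta,\gamma_b\to0$, $\psi(y)$ tends to $\Psi(Q_y^J\mathbf 1)$ uniformly on $\mathcal B$. By Lemma B.5 and Birkhoff's theorem, $\psi$ therefore maps $\mathcal B$ continuously into itself when $J$ is large and $\delta,\gamma_b$ are small. Brouwer's theorem gives a fixed point. It defines an equilibrium of (1), which is nonuniform by Lemma B.5. ∎
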